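\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Anarchy of Iterative Maximum Likelihood on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the iterative maximum likelihood process of Mossel and Tamuz. Each of $n$ agents on an undirected graph starts with an independent Gaussian measurement of an unknown number. In every round, she replaces her estimate by the minimum variance unbiased combination of the current estimates in her neighborhood. Mossel and Tamuz asked by what factor the limiting variance can exceed the optimal value $1/n$, and conjectured that this \emph{price of anarchy} is unbounded. They proved that it can be about $1.07$, and their simulations on paths suggested growth of order $\sqrt n$. We prove the conjecture and determine the exponent: the worst case is $n^{1-o(1)}$. For every fixed $h$, we construct graphs of maximum degree $\Delta=\Theta(n^{1/h})$ on which all variances remain $\Omega(1/\Delta)$ forever. This is tight, because an agent of maximum degree reaches variance $1/(\Delta+1)$ in the first round. On the same graphs, simple averaging reaches variance $O(\Delta/n)$. Our proof adapts the depth lower bound of Kearns, Roth and Ryu for networks of least squares learners. Their upper bound argument shows that the loss disappears if each agent remembers her own measurement.
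\end{abstract}

\section{Introduction}

Two kinds of agents dominate the theory of learning in networks. The agents of DeGroot \cite{degroot} keep one number and repeatedly average it with those of their neighbors. They can be far from efficient, since well connected agents receive too much weight \cite{gj}. Bayesian agents remember everything they have heard, and with independent Gaussian signals they reach the optimal estimate on every connected graph \cite{dvz,mot}.

Mossel and Tamuz \cite{mt} introduced a model between these two. Each agent $v$ of a connected undirected graph receives an independent signal $S_v\sim N(\mu,1)$, which is her first estimate of $\mu$. Like a DeGroot agent, she keeps only her current estimate. Like a Bayesian, she understands how the estimates are correlated, and in each round she adopts the maximum likelihood estimate of $\mu$ given her own current estimate and those of her neighbors. The variances of all agents decrease to a common limit. The ratio of this limit to $1/n$, the variance of the sample mean, is the \emph{price of anarchy} of the graph.

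The price of anarchy equals $1$ on vertex transitive graphs and on stars, and it equals $4(2-\sqrt3)\approx1.07$ on the path with four vertices \cite{mt}. We know of no larger value that has been proved. Among the open problems in \cite[Section 5]{mt} is the following:
\begin{quote}
\textit{How much accuracy can a network lose when every agent combines her neighbors' estimates optimally but remembers nothing else? In particular, is the price of anarchy bounded?}
\end{quote}
Mossel and Tamuz conjectured that it is not. Their evidence was a set of simulations suggesting growth of order $\sqrt n$ on paths.

\subsection{Our Results and Techniques}

We show that the price of anarchy is unbounded, and that its worst case is $n^{1-o(1)}$, close to the trivial upper bound of $n$.

\paragraph{Intuition: Information Can Be Lost for Good.}
Take a clique of $k$ agents and attach $k$ leaves to each of them, so that $n=k+k^2$. In the first round, every agent averages the signals in her closed neighborhood. Exactly half of each closed neighborhood lies in the clique, so every estimate now puts total weight $1/2$ on the signals of the clique. Unbiased combinations preserve this property. The variance therefore never falls below $1/(4k)$, and the price of anarchy is at least $\sqrt n/4$.

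This already proves the conjecture. However, no obstruction that appears in the first round can give more than $\sqrt n$. If the maximum degree is $\Delta$, then one first-round estimate has variance $1/(\Delta+1)$, and a weighted average of all of them has variance at most $(\Delta+1)/n$. To go further we must follow a nonlinear process for many rounds.

\paragraph{A Tight Lower Bound.}
Our main result, Theorem \ref{thm:main}, gives for every fixed $h$ graphs with $\Delta=\Theta(n^{1/h})$ and limiting variance $\Theta(1/\Delta)$. On these graphs, infinitely many rounds of optimal updating improve on the best first-round estimate by only a constant factor. Simple averaging does better by a factor of $\Omega(n^{1-2/h})$ (Corollary \ref{cor:main}).

The main idea comes from Kearns, Roth and Ryu \cite{krr}, who study least squares learners that use their predecessors' predictions as features. In their hard instance, the features are differences $z_s-z_{s-1}$ of independent latent variables. Canceling one latent variable requires the next feature, which brings in the next latent variable. A shallow network passes along too few of these features to finish the job.

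In our problem the signals are independent and identically distributed, so the graph itself has to produce such a chain. Information also flows in both directions along every edge, forever. The argument has three parts.
\begin{enumerate}
\item \textbf{Tapes.} A suitable chain of cliques hands the agent to whom it is attached one new block of signals per round. It can be analyzed exactly, whatever the rest of the graph does (Section \ref{sec:tapes}).
\item \textbf{Flooding.} We attach wide tapes to two adjacent roots of a shallow tree with many leaves. The root signals spread down the tree and come to dominate every estimate. Narrower tapes at the other branching vertices prevent subtrees from averaging their signals in the meantime. The orthogonality of least squares residuals lets us approximate all of the estimates without computing the agents' weights (Section \ref{sec:structure}).
\item \textbf{The depth barrier.} When the tapes run out, all later estimates are confined to the span of a few vectors, up to symmetry. On the root tapes, the differences of these vectors form the chain of \cite{krr}, and the tree is too shallow for the noise to be canceled (Section \ref{sec:variance}).
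\end{enumerate}

\paragraph{An Upper Bound with Memory.}
The upper bound argument of \cite{krr} applies when agents remember their own signals. In Section \ref{sec:memory} we use it to show that every agent then has variance at most $1/k$ after $128k^3$ rounds, on any connected graph with at least $4k$ vertices, and that the variances converge geometrically to $1/n$.

\paragraph{What Remains Open.}
Mossel and Tamuz also conjecture that the estimates themselves always converge. We do not settle this, nor their conjectures about paths. Our bounds hold in every round, so they apply to every limit point. Our constants grow very quickly with $h$, and we do not know whether the price of anarchy can be $\Omega(n)$.

\subsection{Additional Related Work}

\paragraph{Gaussian Social Learning.}
DeMarzo, Vayanos and Zwiebel \cite{dvz} and Mossel, Olsman and Tamuz \cite{mot} analyze the version of our process with perfect recall. Frongillo, Schoenebeck and Tamuz \cite{fst} and Dasaratha, Golub and Hak \cite{dgh} study agents with short memories who receive new signals about a changing state. Both \cite{dgh} and the sequential model of Dasaratha and He \cite{dh} show that an error shared by many neighbors can make their independent information nearly useless. We use this effect at each branching vertex. In those models fresh signals arrive by assumption, whereas in ours all signals are present from the start.

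\paragraph{Networks of Least Squares Learners.}
The rates in \cite{krr} have been sharpened by Pal \cite{pal} and by Bateni et al.\ \cite{bateni}. This line of work concerns acyclic networks in which each learner acts once and the features may be correlated arbitrarily. Its lower bounds do not apply directly to independent signals on undirected graphs.

\section{Preliminaries}

Let $G=(V,E)$ be a finite, connected, undirected graph with $n\ge2$ vertices and maximum degree $\Delta$. We write $N[v]$ for the closed neighborhood of $v$ and $B(v,t)$ for the set of vertices within distance $t$ of $v$. Norms and inner products are Euclidean, $e_v$ is a standard basis vector of $\R^V$, and $\one$ is the all-ones vector.

\begin{definition}[Iterative Maximum Likelihood \cite{mt}]
The signals $S_v\sim N(\mu,1)$ are independent, and $X_v(0)=S_v$. The estimate $X_v(t+1)$ is the random variable of least variance among the combinations $\sum_{u\in N[v]}\alpha_uX_u(t)$ with $\sum_u\alpha_u=1$.
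\end{definition}

It is convenient to view each update as a least squares problem with target $\one$. Let $x_v(0)=e_v$, and let $x_v(t+1)$ be the orthogonal projection of $\one$ onto the \emph{input space}
\[
\cI_v(t+1)=\spn\{x_u(t):u\in N[v]\}.
\]
Write $x=x_v(t+1)$. Any $y\in\cI_v(t+1)$ with $\ip y\one=1$ satisfies $1=\ip yx\le\|y\|\|x\|$, with equality exactly when $y=x/\|x\|^2$. By induction, $X_v(t)=\ip{x_v(t)}S/P_v(t)$, and its variance is $1/P_v(t)$, where
\[
P_v(t)=\|x_v(t)\|^2=\ip{x_v(t)}\one .
\]
We call $P_v(t)$ the \emph{precision} of $v$, and we also refer to $x_v(t)$ as her estimate. Two further facts follow by induction. \emph{Locality:} all vectors in $\cI_v(t)$ are supported on $B(v,t)$. \emph{Symmetry:} an automorphism of $G$ that maps $u$ to $v$ maps $x_u(t)$ to $x_v(t)$.

The next identity is standard. It underlies the analysis in both \cite{mt} and \cite{krr}.

\begin{lemma}[Orthogonality and Closeness]\label{lem:pyth}
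If $x=x_v(t+1)$ and $y\in\cI_v(t+1)$, then
\[
\|x-y\|^2=\ip{\one-y}{x-y}.
\]
In particular, $\|x_v(t+1)-x_u(t)\|^2=P_v(t+1)-P_u(t)$ for every $u\in N[v]$.
\end{lemma}

\begin{proof}
The first identity says that $\one-x$ is orthogonal to $x-y\in\cI_v(t+1)$. For the second, take $y=x_u(t)$ and expand $\|x-y\|^2$ using $\ip xy=\ip\one y=\|y\|^2$.
\end{proof}

Thus $P_v(t+1)\ge P_u(t)$ for $u\in N[v]$, and all precisions increase to a common limit $P_\infty\le n$.

\begin{definition}[Price of Anarchy]
The price of anarchy of $G$ is $n/P_\infty$.
\end{definition}

Since $P_v(1)=|N[v]|$, we have $P_\infty\ge\Delta+1$. The price of anarchy is therefore at most $n/(\Delta+1)$. This is the argument of \cite[Proposition 3.1]{mt}.

\begin{remark}
In the clique with leaves from the introduction, the estimates converge. By symmetry, the average of the clique members' estimates spreads weight $1/2$ evenly over the clique and weight $1/2$ evenly over the leaves, in every round $t\ge1$. By Lemma \ref{lem:pyth}, the distance between any two agents' estimates tends to zero. So all estimates converge to this average.
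\end{remark}

\section{Structural Properties of Tapes}\label{sec:tapes}

We first describe a subgraph on which the process can be solved exactly.

\begin{definition}[Tape]
A \emph{tape} of width $W\ge2$ and length $L$ at a vertex $v$ consists of disjoint \emph{blocks} $H_1,\dots,H_L$, each made of $W$ new vertices. Each block $H_s$ has one distinguished vertex $a_s$. With $a_0=v$, each set $\{a_{s-1}\}\cup H_s$ is a clique, and the new vertices have no other edges. We write $z_s$ for the indicator vector of $H_s$, and set $z_s=0$ for $s>L$.
\end{definition}

The block $H_s$ lies at distance $s$ from $v$. Its undistinguished vertices all have the same closed neighborhood, so they hold the same estimate from round $1$ on. We let $b_s$ denote any one of them.

\begin{lemma}[What a Tape Provides]\label{lem:tape}
In any graph containing the tape, for all $t\ge1$ and $1\le s\le L$,
\begin{equation}\label{eq:tape}
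x_{b_s}(t)=x_{a_{s-1}}(t-1)+z_{t+s-1},\qquad x_{a_s}(t)=x_{b_s}(t)+z_{t+s}.
\end{equation}
In particular, for $t\geq 1$ the round-$t$ estimates of the neighbors of $v$ on the tape span the same space as
\[
x_v(t-1)+z_t\quad\text{and}\quad z_{t+1}.
\]
\end{lemma}

\begin{proof}
The proof is by induction on $t$. In round $1$, every estimate is the indicator of a closed neighborhood, which gives \eqref{eq:tape}.

Suppose that \eqref{eq:tape} holds through round $t$. Fix $s$ and let $\cI=\cI_{a_{s-1}}(t)$. This space contains $x_{a_{s-1}}(t-1)$ and $x_{a_s}(t-1)$. It also contains $z_{t+s-1}$: this is clear for $t=1$, and for $t\ge2$ we have $z_{t+s-1}=x_{a_s}(t-1)-x_{b_s}(t-1)$. Hence $x_{b_s}(t)\in\cI$. By locality, $\cI$ is orthogonal to $z_{t+s}$ and $z_{t+s+1}$.

By \eqref{eq:tape}, the input space of $b_s$ in round $t+1$ is the orthogonal sum
\[
\spn\{x_{a_{s-1}}(t),\,x_{b_s}(t)\}\oplus\spn\{z_{t+s}\}.
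\]
For $s<L$, the input space of $a_s$ is
\[
\spn\{x_{a_{s-1}}(t),\,x_{b_s}(t),\,x_{a_s}(t-1)\}\oplus\spn\{z_{t+s},z_{t+s+1}\}.
\]
In both cases the first summand lies in $\cI$ and contains $x_{a_{s-1}}(t)$, which is the projection of $\one$ onto $\cI$. So the projection of $\one$ onto the first summand is also $x_{a_{s-1}}(t)$. Adding the projection onto the second summand gives \eqref{eq:tape} for round $t+1$. Finally, $a_L$ has the same closed neighborhood as $b_L$, and $z_{t+L+1}=0$.
\end{proof}

A tape therefore gives $v$ one new block per round and one round of memory. Its deeper agents hold older estimates of $v$, but these never come back.

\section{Lower Bound: Almost All Information Can Be Lost}

\begin{definition}[Lower Bound Graph]\label{def:graph}
Fix integers $h\ge1$, $K\ge1$ and $W_0,\dots,W_{h-1}\ge2$. Let
\[
d_j=2^{j+1}-2,\qquad D=d_h,\qquad T=2D+2 .
\]
Consider the rooted tree of height $D$ in which the vertices at depths $d_0,\dots,d_{h-1}$ have $K$ children, and all other vertices at depth less than $D$ have one child. The \emph{skeleton} consists of two copies of this tree, with an edge between the two roots. Depth and ancestry refer to a vertex's own copy. For $j<h$, a vertex at depth $d_j$ is a \emph{hub of level $j$}. We obtain $G$ from the skeleton by attaching a tape of width $W_jK$ and length $T-d_j$ at every hub of level $j$.
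\end{definition}

A hub of level $j\ge1$ is at distance $2^j$ from the next hub above it. We write $H^u_s$ and $z^u_s$ for the blocks of the tape at $u$ and their indicators. If $u$ is not a hub, we set $z^u_s=0$.

\begin{theorem}[Tight Bound on the Limiting Precision]\label{thm:main}
For every $h\ge1$ there are $W_0,\dots,W_{h-1}$ and $C_h$ such that, for all $K\ge1$, the graph of Definition \ref{def:graph} satisfies
\[
K^h\le n\le C_hK^h\qquad\text{and}\qquad K\le\Delta<P_\infty\le C_hK .
\]
\end{theorem}

\subsection{Analysis of the Estimator Structure}\label{sec:structure}

We show that, while the tapes last, each estimate in the skeleton is dominated by the highest tape above it whose signals have arrived.

\begin{definition}[Leaders and Fronts]
A \emph{point} is a pair $(u,t)$, where $u$ is a skeleton vertex of some depth $d$ and $1\le t\le\min(T,\,T+1-d)$. Its \emph{leader}, if one exists, is the hub of least depth among $u$ and its ancestors that lies at distance less than $t$ from $u$. For a point with a leader, we define:
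\begin{itemize}
\item its \emph{level}, which is the level of the leader;
\item its \emph{leading set} $\cL$, which is the leader's tape, or the union of both root tapes if the level is $0$;
\item its \emph{ideal estimate} $f_u(t)$, which is the indicator vector of $\cL\cap B(u,t)$;
\item its \emph{front}, which is the block of the leader's tape at distance exactly $t$ from $u$.
\end{itemize}
\end{definition}

The front always exists. At level $0$, its index is at most $T$. At level $i\ge1$, its index is at most $2^i\le T-d_i$, since otherwise a higher hub would be the leader.

\begin{lemma}[The Leading Tape Dominates]\label{lem:flood}
For every $h\geq 1$ and $\delta\in(0,1/2]$ there are $W_0,\dots,W_{h-1}$ such that, for all $K\geq 1$ and every point $(u,t)$ of level $i$,
\[
\|x_u(t)-f_u(t)\|\le\delta\sqrt{W_iK}.
\]
\end{lemma}

\begin{proof}
We choose the widths in the order $W_{h-1},\dots,W_0$. Suppose that $W_{i+1},\dots,W_{h-1}$ have been chosen so that the conclusion holds at all levels greater than $i$, whatever the values of $K,W_0,\dots,W_i$.

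Given a point of level $i$ with leading set $\cL$, let $m(y)$ be the sum of the coordinates of a vector $y$ outside $\cL$. Call the point \emph{$A$-good} if
\[
\|x_u(t)-f_u(t)\|\le A\sqrt K\qquad\text{and}\qquad |m(x_u(t))|\le AK .
\]

\medskip\noindent\textbf{Claim.} \emph{For every $A\ge1$ there is $A'\ge A$, depending only on $A,h,W_{i+1},\dots,W_{h-1}$, with the following property. If $W_i\ge4A^2$ and all level-$i$ points through round $t$ are $A$-good, then all level-$i$ points of round $t+1$ are $A'$-good.}
\medskip

There are no points in round $0$. Starting from $A=1$ and applying the claim $T$ times gives a constant $A_i$ that does not depend on $K,W_0,\dots,W_i$. Any $W_i\ge(A_i/\delta)^2$ meets the hypothesis of each application and yields the conclusion at level $i$. So it suffices to prove the claim.

Below, $O(\cdot)$ hides constants that depend only on $A,h,W_{i+1},\dots,W_{h-1}$. Fix a point $(u,t+1)$ of level $i$, and write $x=x_u(t+1)$ and $f=f_u(t+1)$. Let $u^-$ be the parent of $u$, or the other root if $u$ is a root. For $t\ge1$, define
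\[
y_1=x_{u^-}(t),\qquad y_2=x_u(t),\qquad y_3=x_u(t-1)+z^u_t,
\]
and let $y_4$ be the average of $x_c(t)$ over the children $c$ of $u$. We omit $y_3$ if $u$ is not a hub, and $y_4$ if $u$ has no children. By Lemma \ref{lem:tape}, these vectors and $z^u_{t+1}$ all lie in $\cI_u(t+1)$.

\medskip\noindent\textbf{Step 1: A reference vector.}
We exhibit $y^*\in\cI_u(t+1)$ with
\begin{equation}\label{eq:ref}
\|y^*-f\|=O(\sqrt K)\qquad\text{and}\qquad |m(y^*)|=O(K).
\end{equation}
\begin{itemize}
\item If $u$ is not the leader, take $y^*=y_1+z^u_{t+1}$. The point $(u^-,t)$ has the same leader, and its ideal estimate is $f$. If $u$ is a hub, then its level exceeds $i$, so $z^u_{t+1}$ has $O(K)$ nonzero entries.
\item If $u$ is the leader and $t=0$, take $y^*=z^u_1=f$.
\item If $u$ is the leader, $u$ is not a root, and $t\ge1$, take $y^*=y_2+z^u_{t+1}$.
\item If $u$ is a root and $t=1$, take $y^*=y_1+y_2+z^u_2$.
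\item If $u$ is a root and $t\ge2$, take $y^*=y_1+y_3-y_4+z^u_{t+1}$.
\end{itemize}
In the last three cases, every estimate used has level $i$, and replacing each one by its ideal estimate turns $y^*$ into $f$. To check this in the final case, let $Z_s$ and $Z'_s$ be the indicators of the first $s$ blocks at $u$ and at $u^-$. Then
\[
(Z_{t-1}+Z'_t)+(Z_t+Z'_{t-2})-(Z_{t-1}+Z'_{t-2})+z^u_{t+1}=Z_{t+1}+Z'_t=f .
\]
Since the earlier points are $A$-good, \eqref{eq:ref} holds in all cases.

\medskip\noindent\textbf{Step 2: Reduction to one inequality.}
Let $w=x-y^*$. It is supported on $B(u,t+1)$, so $\ip\one w=\ip fw+m(w)$. Lemma \ref{lem:pyth} now gives
\[
\|w\|^2=\ip{f-y^*}w+m(w).
\]
Suppose we show that
\begin{equation}\label{eq:key}
|m(w)|=O(\sqrt K)\,\|w\| .
\end{equation}
Then $\|w\|=O(\sqrt K)$, and hence $|m(w)|=O(K)$. Together with \eqref{eq:ref}, this proves the claim.

Let $v$ be the deepest hub among $u$ and its ancestors. Let $j$ be its level and $r\le2^{j+1}$ its distance from $u$. Let $v'$ be the next hub above $v$, or the other root if $j=0$. The distance from $u$ to $v'$ is $r+2^j$. We prove \eqref{eq:key} separately for $t\le r+2^j$ and for $t>r+2^j$.

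\medskip\noindent\textbf{Step 3: Early rounds, $t\le r+2^j$.}
The only hubs that can lie within distance $t$ of $u$ are $v'$, $v$ and, when $u\ne v$, the first hub below $u$. Indeed, the other level-$(j+1)$ hubs below $v$ are at distance $r+2^{j+1}>t$. Deeper hubs below $u$ are at distance at least $2^{j+2}>t$. All hubs reached through $v'$ are farther away than $v'$.

It follows that $B(u,t+1)$ contains $O(K)$ skeleton vertices and meets at most three tapes. If it meets the tape of $v'$, then that tape lies in $\cL$. So each tape that it meets either lies in $\cL$ or belongs to a hub of level greater than $i$. Hence $|B(u,t+1)\setminus\cL|=O(K)$, and \eqref{eq:key} follows from the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Step 4: Late rounds, $t>r+2^j$.}
Consider the automorphisms that permute the subtrees of the children of $u$, together with their tapes. They fix $x$, $y_1$, $y_2$, $y_3$ and $z^u_{t+1}$. Averaging over them and using Lemma \ref{lem:tape}, we see that $x$ is a combination of the $y_k$ and $z^u_{t+1}$. By locality, $z^u_{t+1}$ is orthogonal to every $y_k$, so it appears in $x$ with coefficient $1$, as it does in $y^*$. Therefore
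\[
w=\sum_k\gamma_ky_k
\]
for some real numbers $\gamma_k$.

Every estimate appearing in the $y_k$ belongs to a point that has a leader. Either that point has level $i$ and leading set $\cL$, in which case it is $A$-good, or it has level greater than $i$. In the second case the estimate vanishes on $\cL$ by locality. Its coordinate sum equals its squared norm, which is $O(K)$ by the conclusion of the lemma at its level. Moreover, if $u$ is a hub other than a root, then $j>i$, so $z^u_t$ has $O(K)$ nonzero entries. Since every block has at least $K$ vertices, we conclude that
\begin{equation}\label{eq:bounded}
|m(y_k)|=O(K),\qquad\text{and the mean of $y_k$ on any block is $O(1)$.}
\end{equation}

We now assign a block $Q_k$ to each $y_k$:
\begin{itemize}
\item $Q_1$ is the front of $(u^-,t)$.
\item $Q_2$ is the front of $(u,t)$, unless $u$ is a root, in which case $Q_2=H^{u^-}_{t-1}$.
\item $Q_3=H^u_t$. This block exists because $(u,t+1)$ is a point, so $t\le T-d_j$.
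\item $Q_4$ is the front of $(c,t)$ for a child $c$ of $u$. The leader of $(c,t)$ is $v$ or an ancestor of $v$, so $Q_4$ does not depend on $c$.
\end{itemize}
The vector $y_3$ equals $1$ on $Q_3$. For $k\ne3$, each estimate in $y_k$ is within distance $\frac12\sqrt{|Q_k|}$ of an ideal estimate that equals $1$ on $Q_k$. Here we use $W_i\ge4A^2$ at level $i$, and $\delta\le1/2$ at greater levels. So in all cases the mean of $y_k$ on $Q_k$ is at least $1/2$.

On the other hand, $y_l$ vanishes on $Q_k$ whenever $l>k$. This follows from locality. The block $Q_1$ is at distance $t+1$ from $u$, the blocks $Q_2$ and $Q_3$ are at distance $t$, and all three are one step farther from the children of $u$. Also, $Q_1$ does not lie on the tape at $u$, and neither does $Q_2$, because $v'$ is at distance less than $t$ from $u$.

Taking the mean of $w=\sum_l\gamma_ly_l$ on each $Q_k$ thus gives a triangular system of at most four equations for the $\gamma_l$. Its diagonal entries are at least $1/2$, and its other entries are $O(1)$ by \eqref{eq:bounded}. The mean of $w$ on any block is at most $\|w\|/\sqrt K$ in absolute value. Hence $|\gamma_l|=O(\|w\|/\sqrt K)$ for every $l$. Combining this with \eqref{eq:bounded} gives \eqref{eq:key}.
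\end{proof}

\subsection{Lower Bound on the Variance}\label{sec:variance}

Lemma \ref{lem:flood} covers only the first $T$ rounds. We will not follow the process after that. Instead, we identify a subspace that it can never leave.

\begin{definition}[Surviving Vectors]
The \emph{surviving vectors} are
\begin{itemize}
\item $x_u(T)$ and $x_u(T-1)+z^u_T$, for each root $u$;
\item $x_u(T-d+1)$ and $x_u(T-d)$, for each skeleton vertex $u$ of depth $d\ge1$.
\end{itemize}
We denote their span by $\cS$. They fall into $2(D+1)=T$ \emph{classes}, two for each depth.
\end{definition}

\begin{lemma}[Confinement]\label{lem:confine}
If $u$ is a skeleton vertex of depth $d$ and $t\ge T-d$, then $x_u(t)\in\cS$.
\end{lemma}

\begin{proof}
The proof is by induction on $t$. If $x_u(t)$ is listed as a surviving vector, there is nothing to prove. Otherwise, either $d\ge1$ and $t\ge T-d+2$, or $d=0$ and $t\ge T+1$. In both cases the inductive hypothesis applies to the round-$(t-1)$ estimates of $u$ and of all its neighbors in the skeleton.

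If $u$ is a hub, then by Lemma \ref{lem:tape} its remaining inputs are $z^u_t=0$ and $x_u(t-2)+z^u_{t-1}$. For $d=0$ and $t=T+1$, the latter is a surviving vector. In all other cases $t-2\ge T-d$, so $z^u_{t-1}=0$ and $x_u(t-2)\in\cS$. Hence $\cI_u(t)\subseteq\cS$.
\end{proof}

Next we measure how much weight a vector puts on the root tapes. Let $o$ and $o'$ be the two roots. Define the \emph{profile} $\zeta(y)\in\R^T$ of a vector $y\in\R^V$ by
\[
\zeta(y)_s=\frac{\ip y{z^o_s+z^{o'}_s}}{W_0K},\qquad 1\le s\le T .
\]
The vectors $z^o_s+z^{o'}_s$ are orthogonal and have squared norm $2W_0K$, so
\begin{equation}\label{eq:bessel}
\|\zeta(y)\|\le\sqrt{2/(W_0K)}\;\|y\| .
\end{equation}
Let $\mathbf e_1,\dots,\mathbf e_T$ be the standard basis of $\R^T$, and put
\[
g_s=2(\mathbf e_1+\dots+\mathbf e_{s-1})+\mathbf e_s .
\]
If $(u,t)$ is a point, $u$ has depth $d$, and $t-d\ge1$, then the point has level $0$. Its ideal estimate covers $t-d$ blocks at the root of $u$'s own copy and $t-d-1$ blocks at the other root. So $\zeta(f_u(t))=g_{t-d}$. Since $T-2D=2$, the ideal profiles of the $T$ classes are
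\begin{equation}\label{eq:ideal}
g_T,\quad g_{T-1}+\mathbf e_T,\quad g_{T-1},\quad g_{T-2},\quad\dots,\quad g_2 .
\end{equation}

The differences $g_s-g_{s-1}=\mathbf e_s+\mathbf e_{s-1}$ are, after a change of signs, the features in the lower bound instance of \cite{krr}. As in that instance, canceling $\mathbf e_T$ would take the whole chain down to $g_1=\mathbf e_1$, and the list stops just short of it.

\begin{lemma}[The Root Noise Cannot Be Canceled]\label{lem:basis}
The $T$ vectors in \eqref{eq:ideal} form a basis of $\R^T$.
\end{lemma}

\begin{proof}
Their span contains $\mathbf e_T$, and it contains $\mathbf e_s+\mathbf e_{s-1}$ for $3\le s\le T$. So it contains $\mathbf e_T,\dots,\mathbf e_2$. It also contains $g_2=2\mathbf e_1+\mathbf e_2$, and hence $\mathbf e_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M_0$ be the matrix whose columns are the vectors in \eqref{eq:ideal}, and let $\sigma$ be its least singular value. By Lemma \ref{lem:basis}, $\sigma>0$, and $\sigma$ depends only on $h$. Choose $W_0,\dots,W_{h-1}$ by Lemma \ref{lem:flood} with $\delta=\min\{1/2,\ \sigma/\sqrt{8T}\}$.

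The automorphisms that swap the two copies or permute sibling subtrees act transitively on the skeleton vertices of each depth. They preserve profiles and coordinate sums. So all vectors in a class have the same profile and the same coordinate sum. Let $M$ be the $T\times T$ matrix of these profiles, and let $q\in\R^T$ list these sums.

By Lemma \ref{lem:flood} and \eqref{eq:bessel}, each column of $M-M_0$ has norm at most $\sqrt2\,\delta$. The operator norm of $M-M_0$ is therefore at most $\sqrt{2T}\,\delta\le\sigma/2$, so the least singular value of $M$ is at least $\sigma/2$. Also, since $T\ge6$, the estimate at any point of level $0$ has coordinate sum
\[
\|x_u(t)\|^2\le(\sqrt{2T}+\tfrac12)^2\,W_0K\le3TW_0K .
\]
Adding $z^u_T$ contributes a further $W_0K$. Hence $\|q\|\le4T^{3/2}W_0K$.

Now let $t\ge T$ and $x=x_o(t)$. By Lemma \ref{lem:confine}, we can write $x$ as a combination of surviving vectors. Let $\gamma\in\R^T$ record the total coefficient on each class. Then $\zeta(x)=M\gamma$ and $\ip x\one=\ip q\gamma$. Using \eqref{eq:bessel},
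\[
\|x\|^2=\ip q\gamma\le\|q\|\cdot\frac2\sigma\|\zeta(x)\|
\le 4T^{3/2}W_0K\cdot\frac2\sigma\sqrt{\frac2{W_0K}}\;\|x\| .
\]
Thus $P_o(t)\le128\,T^3\sigma^{-2}W_0K$ for all $t\ge T$, and the same bound holds for $P_\infty$.

A root has $K$ children, so $K\le\Delta<P_\infty$. The skeleton has between $2K^h$ and $2(D+1)K^h$ vertices. The tapes of level $j<h$ contain at most $2TW_jK^{j+1}$ vertices in total. All of the stated bounds therefore hold for a suitable $C_h$.
\end{proof}

\begin{corollary}[The Worst-Case Price of Anarchy]\label{cor:main}
The largest price of anarchy of a connected graph with at most $N$ vertices is $N^{1-o(1)}$. Moreover, for each fixed $h$, the limiting variance on the graphs of Theorem \ref{thm:main} is $\Omega(n^{1-2/h})$ times that of simple averaging.
\end{corollary}

\begin{proof}
The price of anarchy is always at most $N$. Fix $h$ and let $K=\lfloor(N/C_h)^{1/h}\rfloor$, with $N$ large. Theorem \ref{thm:main} gives a graph with at most $N$ vertices whose price of anarchy is at least $K^{h-1}/C_h=\Omega(N^{1-1/h})$. Since $h$ is arbitrary, the first statement follows.

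Repeated averaging over closed neighborhoods converges to the mean of the signals weighted by $|N[v]|$ \cite{degroot,mt}. Its variance is
\[
\frac{\sum_v|N[v]|^2}{(\sum_v|N[v]|)^2}\le\frac{\Delta+1}n=O(n^{1/h-1}),
\]
whereas $1/P_\infty=\Omega(n^{-1/h})$.
\end{proof}

\section{Upper Bound: Remembering One Signal Suffices}\label{sec:memory}

Suppose now that each agent also remembers her own signal, so that
\[
\cI_v(t+1)=\spn\big(\{e_v\}\cup\{x_u(t):u\in N[v]\}\big).
\]
The proof of \cite[Proposition 4.3]{mt} shows that this process converges to the sample mean, but gives no rate. The upper bound argument of \cite{krr} supplies one with little change. If precision barely improves along a walk, then the estimates along the walk are close, and so each of them nearly satisfies the orthogonality conditions of the others.

\begin{theorem}[Rates with Memory]
Suppose that agents remember their own signals, and let $R$ be the diameter of $G$. Then for every agent $v$:
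\begin{enumerate}
\item $P_v(128k^3)\ge k$ for every positive integer $k\le n/4$;
\item $n-P_v(t+2R)\le\left(1-\frac1{nR}\right)(n-P_v(t))$ for every $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:pyth} holds unchanged. Each agent's residual is now orthogonal to her own basis vector, so $\ip{x_u(t)}{e_u}=1$ for all $u$ and $t$.

Let $u\in B(v,d)$. Take a walk of $d$ steps from $v$ to $u$, allowing steps that stay in place. Applying Lemma \ref{lem:pyth} to each step, and then the triangle and Cauchy--Schwarz inequalities, gives
\[
\|x_u(t+d)-x_v(t)\|^2\le d\,\big(P_u(t+d)-P_v(t)\big).
\]
Walking back shows that $P_u(t+d)\le P_v(t+2d)$. Looking only at coordinate $u$, we obtain
\begin{equation}\label{eq:trip}
\big(1-\ip{x_v(t)}{e_u}\big)^2\le d\,\big(P_v(t+2d)-P_v(t)\big).
\end{equation}

Suppose that $P_v(t)<k$. Then fewer than $4k$ coordinates of $x_v(t)$ are at least $1/2$. The ball $B(v,4k)$ has at least $4k$ vertices, so it contains some $u$ whose coordinate is less than $1/2$. By \eqref{eq:trip}, the precision of $v$ grows by at least $1/(16k)$ within the next $8k$ rounds. After $16k^2$ such periods it is at least $k$, which proves the first statement.

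For the second statement, set $d=R$ and sum \eqref{eq:trip} over all $u$. The left side becomes $\|\one-x_v(t)\|^2=n-P_v(t)$, and rearranging completes the proof.
\end{proof}

\end{document}
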